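# Nonsmooth maximum principle for scalar conservation laws in several space dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum principle is proved for periodic entropy solutions of a scalar conservation law in any space dimension, controlled through the source term. The flux is $C^2$ and genuinely nonlinear in every direction, the initial state is only bounded, and the other data are Lipschitz in the state. The control set need not be convex, and finitely many integral constraints are allowed. Nothing is assumed about the shocks of the optimal state. The adjoint state lies pointwise in the closed convex hull of the values given by an adjoint inclusion along forward characteristics. These have the classical velocity where the state is continuous, and the full Rankine–Hugoniot velocity on smooth, strictly compressive shocks. At other discontinuities, and at discontinuities at the final time, the conditions are in general set-valued.

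## 1. Introduction

Seierstad (2000), building on Yong (1990), extended Clarke's maximum principle to Lipschitz differential equations in an arbitrary Banach space, and thereby to semilinear evolution equations. Difference quotients need not be relatively compact in such a space, and his adjoint inclusion uses a derivative larger than Clarke's. The present paper treats a basic evolution in which this loss of compactness really occurs. Entropy solutions of a scalar conservation law are Lipschitz functions of their data in $L_1$, but their difference quotients concentrate on shocks. The equation is not semilinear, so Seierstad's theorems do not apply. A maximum principle is proved here on a torus of any dimension $d$, for a genuinely nonlinear flux and an arbitrary bounded entropy solution.

For $d=1$, Bressan and Marson (1995) obtained a maximum principle for systems with piecewise Lipschitz optimal solutions. Bouchut and James (1999) and Ulbrich (2002) treated convex scalar fluxes by means of Oleinik's one-sided Lipschitz bound, and in that case they say more about differentiability than is proved here. That bound is not available for $d\ge2$. Sensitivity calculi for multidimensional shocks, aimed at computation, are given by Lecaros and Zuazua (2016) and by Dreßen, Herty, Kolb and Müller (2026). I know of no earlier maximum principle for $d\geq2$ that covers general entropy solutions.

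The main task is to find the velocity of a perturbation of mass $\varepsilon$ whose amplitude need not be small. Two estimates do this.

- The perturbed state leaves the local range of the reference state only on a set of measure $O(\varepsilon^{1+1/d})$. This uses compensated integrability, as in Serre and Silvestre (2019).
- On a strictly compressive shock, the perturbation can only exchange the two traces. This uses a weighted $L_1$ estimate, in the spirit of Liu and Yang (1999).

The limits are described by concentration measures (DiPerna and Majda (1987)) and generalized characteristics (Dafermos (1977)). Constraints are handled by Brouwer's theorem, as in Halkin (1976).

## 2. Terminology and notation

Let $J=[0,T]$, $D=\mathbb R^d/\mathbb Z^d$ and $Q=J\times D$. Points of $Q$ are written $P=(t,x)$, and neighbourhoods are relative to $Q$. The operators $\nabla$ and Div act in $(t,x)$, and div acts in $x$. The closed convex hull is written clco.

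The measure $\kappa$ is Lebesgue measure on $Q$ plus $d$-dimensional Lebesgue measure on $\{0\}\times D$. Thus $f\in L_\infty(\kappa)$ has a separately prescribed initial value $f(0,\cdot)$.

Divided differences in the state variable are written $\Theta[v,w]=(\Theta(v)-\Theta(w))/(v-w)$, with $\Theta[v,v]=\Theta'(v)$ when $\Theta$ is $C^1$. Suppose $\Theta(x,v)$ is measurable in $x$ and locally Lipschitz in $v$, uniformly in $x$. Then $\Gamma\Theta$ denotes the smallest closed set containing $(x,v,w,\Theta(x,\cdot)[v,w])$ for a.e. $x$ and all $v\ne w$. It is the support of the image of Lebesgue measure under this map.

For $F\in C^2(\mathbb R,\mathbb R^d)$ put $\bar F(v)=(v,F(v))$. For a function $\eta$, let $\bar F_\eta$ be a primitive of $\eta'\bar F'$ with first component $\eta$. An entropy solution with source $s\in L_\infty(Q)$ is a bounded $y\in C(J,L_1(D))$ such that, in the interior of $Q$,

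$$\operatorname{Div}\bar F_\eta(y)\le\eta'(y)s\quad\text{for all convex }\eta\in C^2.\tag{1}$$

The following facts are standard (Kružkov (1970), Bénilan (1972)). There is a unique entropy solution for each bounded initial state, and any two solutions satisfy

$$\operatorname{Div}\big(\bar F[y,\tilde y]\,|y-\tilde y|\big)\le|s-\tilde s|.\tag{2}$$

Existence and uniqueness persist for a source $g(P,y)+f(P)$ with $g$ Lipschitz in $y$. The solution is then an increasing function of $f$ and of the initial state, and a Lipschitz function of them from $L_1$ into $C(J,L_1(D))$. It is uniformly bounded when they are.

## 3. The control system

The state $y_u$ is the entropy solution of

$$\partial_ty+\operatorname{div}F(y)=g(t,x,y,u(t)),\qquad y(0)=y_0\in L_\infty(D).\tag{3}$$

Here $u$ belongs to a family $\mathcal U$ of maps from $J$ into a set $U$. This set may consist of functions of $x$, so distributed controls are included. For $\phi,\psi$ with values in $\mathbb R^{1+m}$, put

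$$\Xi(u)=\int_D\phi(x,y_u(T,x))\,dx+\int_Q\psi(t,x,y_u,u(t))\,dP.\tag{4}$$

With $C\subset\mathbb R^m$ closed and convex, the problem is

$$\max\ \Xi_0(u)\quad\text{subject to}\quad(\Xi_1(u),\dots,\Xi_m(u))\in C,\quad u\in\mathcal U.\tag{5}$$

Write $g_u(P,v)=g(P,v,u(t))$, and define $\psi_u$ likewise. Three assumptions are in force throughout.

(6) $F$ is $C^2$, and $1,F_1',\dots,F_d'$ are linearly independent on every open interval.

(7) For each $u\in\mathcal U$, the functions $g_u,\psi_u,\phi$ are measurable, and bounded at $v=0$. Uniformly in the other variables, $g_u$ is Lipschitz in $v$, and $\psi_u,\phi$ are locally Lipschitz in $v$. The bounds may depend on $u$.

(8) $\mathcal U$ is closed under switching: a map that equals one member on a measurable subset of $J$, and another member elsewhere, belongs to $\mathcal U$.

An example of (6) is the Burgers flux $F(v)=(v^2/2,\dots,v^{d+1}/(d+1))$.

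Fix $u^*\in\mathcal U$, and write $y^*,g^*,\psi^*$ for $y_{u^*},g_{u^*},\psi_{u^*}$. For $f\in L_\infty(\kappa)$, let $y^f$ be the solution with source $g^*(P,y)+f(P)$ and initial state $y_0+f(0,\cdot)$. Let $\Psi(f)$ be the right side of (4) with state $y^f$ and control $u^*$.

## 4. Necessary conditions

Let $I(P)$ be the closed interval between the essential lower and upper limits of $y^*$ at $P$. Call $P$ a *continuity point* if $I(P)$ is a single point.

Call $P$, with $0<t<T$, a *shock point* if there is a Lipschitz function $h$ near $P$, with $h(P)=0$, such that the following holds. As $P'\to P$ outside a null set, $\nabla h(P')$ tends to a vector $\nu\ne0$, and $y^*(P')$ tends to distinct limits $y^\pm$ on the two sides $\{\pm h>0\}$.

Rescalings of $y^*$ about a shock point converge to a planar entropy solution without source. Hence the Rankine–Hugoniot and Oleinik conditions hold:

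$$\nu\cdot\bar F(y^+)=\nu\cdot\bar F(y^-),\qquad\nu\cdot\bar F[y^+,v]\le0\le\nu\cdot\bar F[y^-,v]\quad\text{for }v\in I(P).\tag{9}$$

The shock is *strict*, or strictly compressive, if the first inequality is strict for $v\ne y^-$ and the second for $v\ne y^+$. At a shock point put

$$\Delta(P)=\{(v,w)\in I(P)^2:\ \nu\cdot\bar F(v)=\nu\cdot\bar F(y^+),\ \ \nu\cdot\bar F[v,w]=0\},\tag{10}$$

and at all other points put $\Delta(P)=I(P)^2$. At a strict shock, $\Delta(P)$ consists of $(y^+,y^-)$ and $(y^-,y^+)$ only.

Let $\Gamma_t$ be $\Gamma\Theta$ for $\Theta=(F,g^*(t,\cdot,\cdot),\psi^*(t,\cdot,\cdot))$. Define the uniformly bounded sets

$$\begin{aligned}V(t,x)&=\operatorname{clco}\{\xi:(x,v,w,\xi)\in\Gamma_t\text{ for some }(v,w)\in\Delta(t,x)\},\\V_T(x)&=\operatorname{clco}\{\xi:(x,v,w,\xi)\in\Gamma\phi\text{ for some }v,w\in I(T,x)\}.\end{aligned}\tag{11}$$

An *adjoint arc* from $(s,x)$ is a Lipschitz map $(\gamma,q):[s,T]\to D\times\mathbb R^{1+m}$ with $\gamma(s)=x$ and $q(T)\in V_T(\gamma(T))$ such that, for a.e. $t$,

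$$\dot\gamma=a,\qquad-\dot q=bq+l\qquad\text{for some }(a,b,l)\in V(t,\gamma(t)).\tag{12}$$

An *adjoint state* is a function $p\in L_\infty(\kappa)^{1+m}$ such that, for $\kappa$-a.e. $(s,x)$,

$$p(s,x)\in\operatorname{clco}\{q(s):(\gamma,q)\text{ is an adjoint arc from }(s,x)\}.\tag{13}$$

The first theorem does not require $u^*$ to be optimal.

**Theorem 1** (Variations of the criterion.) Adjoint states exist. For every $f\in L_\infty(\kappa)$, each limit point of $\varepsilon^{-1}(\Psi(\varepsilon f)-\Psi(0))$, as $\varepsilon\searrow0$, equals

$$\int pf\,d\kappa\tag{14}$$

for some adjoint state $p$. If there is only one adjoint state, it is the Gâteaux derivative of $\Psi$ at $0$.

**Theorem 2** (Maximum principle.) Let $u^*$ solve (5). Then there exist a nonzero $\lambda\in\mathbb R^{1+m}$ and an adjoint state $p$ with the following properties. Put

$$H(t,u)=\int_D\lambda\cdot\{p(t,x)g(t,x,y^*,u)+\psi(t,x,y^*,u)\}\,dx.$$

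For every $u\in\mathcal U$,

$$H(t,u(t))\le H(t,u^*(t))\quad\text{for a.e. }t.\tag{15}$$

Moreover,

$$\lambda_0\ge0,\qquad\sum_{j=1}^m\lambda_j(c_j-\Xi_j(u^*))\ge0\quad\text{for all }c\in C.\tag{16}$$

Under additional regularity the adjoint state can be written down. Call $P\in Q$ *regular* if one of the following holds near $P$.

- The state $y^*$ is Lipschitz.
- There is a $C^1$ surface $\{h=0\}$ through $P$, with nonvanishing spatial normal, on each side of which $y^*$ is Lipschitz. The traces are distinct and satisfy the strict form of (9) everywhere on it.

With $y^\pm$ denoting the two ends of $I(t,\gamma(t))$, consider

$$\dot\gamma=F[y^+,y^-],\qquad-\dot q=g^*[y^+,y^-]\,q+\psi^*[y^+,y^-],\qquad q(T)=\phi[y^+,y^-].\tag{17}$$

**Theorem 3** (Regular characteristics.) Assume that the $v$-derivatives of $g^*,\psi^*,\phi$ are continuous in $(x,v)$ for each $t$. Assume that, for $\kappa$-a.e. $(s,x)$, the first equation in (17) has a solution on $[s,T]$, starting at $x$, whose graph consists of regular points. This solution is unique. Put $\hat p(s,x)=q(s)$, with $q$ given by (17).

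(i) If $\phi$ is affine in $v$, then $\hat p$ is the only adjoint state, and it is the Gâteaux derivative of $\Psi$ at $0$.

(ii) If $u^*$ solves (5), $\phi_0$ is concave in $v$ and $\phi_1,\dots,\phi_m$ are affine in $v$, then Theorem 2 holds with $p=\hat p$.

Part (ii) covers the minimization of $\int_D|y(T)-y_d|^2dx$ for a continuous target $y_d$.

**Remark 1** (Relation to Clarke's inclusion.) At a continuity point, (12) says $\dot\gamma=F'(y^*)$. If the divided differences of $g^*,\psi^*$ do not depend on $x$, then $(b,l)$ ranges there over the generalized Jacobian of $(g^*,\psi^*)$ in $v$, see Clarke (1983). At a strict shock, derivatives are replaced by quotients of jumps.

**Remark 2** (The tangential velocity.) Let $F(v)=(v^2/2,v^3/3)$, and locally let $y^*=-\operatorname{sgn}x_1$. Characteristics reach the shock with velocities $(\pm1,1)$, so Filippov's sliding rule would give the velocity $(0,1)$. The velocity in (12) is $F[-1,1]=(0,1/3)$. This distinction does not arise for $d=1$.

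**Remark 3** (Continuity points.) If $F$ is real analytic, every interior point of approximate continuity of $y^*$ is a continuity point. The velocity in (12) is then single-valued at a.e. point of $Q$, whatever the data. For $g=0$ this continuity property is due to Silvestre (2019).

**Remark 4** (Limits of the results.) Some set-valuedness is unavoidable. Take $d=1$, $F(v)=v^2/2$ and $g=\psi=0$. Let two shocks, separating the states $2,0,-2$, collide at $(T,0)$, and let $\phi=v^2$ near $x=0$. If the left state is changed to $2+\varepsilon$, the two one-sided derivatives of the criterion differ by $2T$.

It is not claimed, however, that the sets (11) are minimal. At discontinuities other than shock points, such as junctions and rough jumps, only the inclusion $\dot\gamma\in\operatorname{clco}F'(I(t,\gamma))$ is obtained for the velocity. Where characteristics branch, (13) need not determine $p$.

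## 5. Proofs

Below, $\varepsilon_n\searrow0$ and $y_n=y^{\varepsilon_nf}$ for a fixed $f\in L_\infty(\kappa)$. All states are bounded by a number $M$, and $c$ denotes constants independent of $n$. By Section 2,

$$\sup_t\|y_n(t)-y^*(t)\|_1\le c\varepsilon_n,\qquad\operatorname{Div}\big(\bar F[y^*,y_n]|y_n-y^*|\big)\le c(|y_n-y^*|+\varepsilon_n).\tag{18}$$

**Lemma 1** Let $P=(t,x)$ with $t>0$, and let $I'$ be an open interval containing $I(P)$. There is a neighbourhood $O$ of $P$ such that $O\cap\{y_n\notin I'\}$ has measure $O(\varepsilon_n^{1+1/d})$. If $t=T$, the same bound holds for the $d$-dimensional measure of its section at time $T$.

*Proof.* We treat the upper end of $I'$, the lower end being symmetric.

Let $\zeta\ge0$ be smooth, with support so small that we may work in $\mathbb R^{1+d}$, and let it vanish near $t=0$. Let $\eta$ be convex and $C^2$, with $\eta$ and $\bar F_\eta$ zero on $(-\infty,k]$. Extend $Z=\zeta\bar F_\eta(y_n)$ by zero for $t>T$. If $s_n$ is the source of $y_n$, then (1) and continuity in time give

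$$\operatorname{Div}Z+\zeta\eta(y_n(T))\,\delta_{t=T}\le r:=\{\zeta\eta'(y_n)s_n+\nabla\zeta\cdot\bar F_\eta(y_n)\}1_{t<T}.$$

Thus $r-\operatorname{Div}Z$ is a nonnegative measure. Its mass is $\int r$, because $Z$ has compact support. With $\|\cdot\|$ denoting total variation, it follows that

$$\|\operatorname{Div}Z\|+\int_D\zeta\eta(y_n(T))\,dx\le c\operatorname{meas}(\operatorname{supp}\zeta\cap\{y_n>k\}).\tag{19}$$

The constant is proportional to $\|\zeta\|_{C^1}$ and to the Lipschitz rank of $\eta$ on $[-M,M]$. By approximation, (19) also holds for $\eta=(v-k)^+$.

Choose $\max I(P)<k_0<k_1<k_2<k_3<\sup I'$. Take $\zeta$ equal to $1$ near $P$ and supported where $y^*\le k_0$ a.e. By (18), the right side of (19) is $O(\varepsilon_n)$ for $k=k_1$.

Let $\chi\ge0$ be a nonzero smooth function supported in $(k_1,k_2)$, and put

$$A(v)=\int_{-\infty}^v\chi\,\bar F'\otimes\bar F'.$$

This matrix is symmetric and positive semidefinite. Its $i$-th row is $\bar F_\eta$ with $\eta'=\chi\bar F_i'$. Such an $\eta$ is a difference of two convex $C^2$ functions vanishing on $(-\infty,k_1]$. So $\zeta A(y_n)1_{t<T}$ has a divergence of total variation $O(\varepsilon_n)$. Serre's inequality (see the Appendix) gives

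$$\int_Q\det(\zeta A(y_n))^{1/d}\,dP\le c\,\varepsilon_n^{1+1/d}.$$

For $v\ge k_2$, $A(v)$ is a constant matrix, which is positive definite by (6). Hence $\{y_n\ge k_2\}$ has measure $O(\varepsilon_n^{1+1/d})$ near $P$.

Finally, apply (19) with $k=k_2$, $\eta=(v-k_2)^+$ and a cutoff of smaller support. This gives the same bound for $\{y_n(T)\ge k_3\}$. □

**Lemma 2** Let $P$ be a shock point, and let $\delta>0$. There is a neighbourhood $O$ of $P$ such that, for every smooth $\zeta\ge0$ supported in $O$ and every $r>0$,

$$\int_{|h|<r}\zeta\,|\nu\cdot(\bar F(y_n)-\bar F(y^*))|\le\delta\int\zeta|y_n-y^*|+c_\zeta r\varepsilon_n+o(\varepsilon_n).\tag{20}$$

*Proof.* Test the differential inequality in (18) with $\zeta\min(|h|,r)$. Every term in which the weight $\min(|h|,r)$ is not differentiated is at most $c_\zeta r\varepsilon_n$. Therefore

$$-\int_{|h|<r}\zeta\operatorname{sgn}(h)\,\nabla h\cdot\bar F[y^*,y_n]\,|y_n-y^*|\le c_\zeta r\varepsilon_n.$$

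Take $O$ and $I'\supset I(P)$ small. By (9) and uniform continuity,

$$-\operatorname{sgn}(h)\,\nabla h\cdot\bar F[y^*,y_n]\ge|\nu\cdot\bar F[y^*,y_n]|-\delta$$

at a.e. point of $O$ where $y_n\in I'$. After shrinking $O$, Lemma 1 shows that the remaining points have measure $o(\varepsilon_n)$. □

**Lemma 3** Let $f^1\ge f^2$ belong to $L_\infty(\kappa)$, and put $f=f^1-f^2$ and $y_n^i=y^{\varepsilon_nf^i}$. Along a subsequence, $\varepsilon_n^{-1}(y_n^1-y_n^2)(t)\,dx$ converges weakly for every $t$ to a measure $\mu_t\ge0$, which is weakly continuous in $t$. Put $\mu=\mu_t\,dt$. There are bounded Borel functions $(a,b,l)$ and $l_T$, with $(a,b,l)\in V$ $\mu$-a.e. and $l_T\in V_T$ $\mu_T$-a.e., such that

$$\partial_t\mu+\operatorname{div}(a\mu)=b\mu+f,\qquad\mu_0=f(0,\cdot)\,dx,\tag{21}$$

$$\varepsilon_n^{-1}(\Psi(\varepsilon_nf^1)-\Psi(\varepsilon_nf^2))\to\int l\,d\mu+\int l_T\,d\mu_T.\tag{22}$$

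Moreover, $\varepsilon_n^{-1}\{\phi(x,y_n^1(T))-\phi(x,y_n^2(T))\}\,dx$ converges weakly to $l_T\mu_T$.

*Proof.* The function $z_n=(y_n^1-y_n^2)/\varepsilon_n$ is nonnegative, and $\int_Dz_n(t)\,dx\le c$. Where $z_n>0$, put

$$\xi_n=(a_n,b_n,l_n)=(F,g^*,\psi^*)[y_n^1,y_n^2].$$

These functions are uniformly bounded, and $z_n$ solves (21) with coefficients $a_n,b_n$. In particular, $t\mapsto\int\zeta z_n(t)\,dx$ is Lipschitz, uniformly in $n$, for every smooth $\zeta$.

Let $\rho_n$ be the image of $z_n\,dP$ under $P\mapsto(P,y_n^1,y_n^2,\xi_n)$, and put

$$\sigma_n=\varepsilon_n^{-1}(|y_n^1-y^*|+|y_n^2-y^*|)\,dP\ge z_n\,dP.$$

Along a subsequence, $\rho_n\to\rho$, $\sigma_n\to\sigma$, and $z_n(t)\,dx\to\mu_t$ for all $t$. The marginal of $\rho$ on $Q$ is $\mu$. Disintegrate $\rho=\mu\otimes\rho_P$, and let $(a,b,l)(P)$ be the mean of $\xi$ under $\rho_P$. Define $l_T$ in the same way from $z_n(T)\,dx$ and $\phi$.

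All the limit relations follow at once. It remains to locate the measures $\rho_P$, which is done in three steps.

*(a) The difference quotients.* The distance from $(x,v,w,\xi)$ to $\Gamma_t$ is $1$-Lipschitz in $(x,v,w,\xi)$. It is measurable in $t$, being an essential infimum. Its integral against $\rho_n$ is zero.

The time marginals of $\rho_n$ have uniformly bounded densities. So this integrand can be approximated by continuous ones, uniformly in $n$, and its integral against $\rho$ is zero as well. Thus $(x,v,w,\xi)\in\Gamma_t$ $\rho$-a.e. At time $T$ it is enough that $\Gamma\phi$ is closed.

*(b) The range.* We have $z_n\le2M/\varepsilon_n$. By Lemma 1, each point with $t>0$ and $(v,w)\notin I(P)^2$ has a neighbourhood of $\rho_n$-mass $O(\varepsilon_n^{1/d})$. Such a point lies outside the support of $\rho$. The second part of Lemma 1 gives the same conclusion at time $T$. This proves $l_T\in V_T$ $\mu_T$-a.e.

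*(c) Shock points.* Let $S_j$ be the closed set on which $I$ has length at least $1/j$. Let $B_r$ be the closed ball of radius $r$ about $P$. By Besicovitch's differentiation theorem, $\mu$-a.e. $P$ has two properties:

- $\sigma(B_r)/\mu(B_r)$ stays bounded as $r\to0$.
- $P$ is a $\mu$-Lebesgue point of $P'\mapsto1_{S_j}(P')\int\omega\,d\rho_{P'}$, for every $j$ and every continuous $\omega$.

For the second property it suffices to consider a countable dense family of functions $\omega$.

Suppose such a $P$ is a shock point, and choose $j$ with $P\in S_j$. Near $P$ we have $S_j\subset\{h=0\}$. Put

$$\omega(v,w)=|\nu\cdot(\bar F(v)-\bar F(y^+))|+|\nu\cdot\bar F[v,w]|,\qquad e_n^i=|\nu\cdot(\bar F(y_n^i)-\bar F(y^*))|.$$

Let $\delta>0$. By (9), $|\nu\cdot(\bar F(y^*)-\bar F(y^+))|\le\delta$ a.e. near $P$. There,

$$\omega(y_n^1,y_n^2)\,(y_n^1-y_n^2)\le(2M+1)(e_n^1+e_n^2)+\delta(y_n^1-y_n^2).$$

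Apply (20) to both sequences and divide by $\varepsilon_n$. Let $n\to\infty$, and then let the width of the strip tend to zero. For $\zeta$ supported near $P$, this gives

$$\int_{h=0}\zeta\omega\,d\rho\le(2M+2)\,\delta\int\zeta\,d\sigma.$$

Let $\zeta$ decrease to $1_{B_r}$, divide by $\mu(B_r)$, and let $r\to0$. We obtain $\int\omega\,d\rho_P\le c\delta$, with $c$ independent of $\delta$. So $\omega=0$ $\rho_P$-a.e., which together with (b) means $(v,w)\in\Delta(P)$.

By (a)–(c), $(a,b,l)(P)\in V(P)$ for $\mu$-a.e. $P$. □

**Proof of Theorem 1** In the situation of Lemma 3, we first represent $\mu$ by curves. To remove the source $f$, let mass wait in an extra variable $\tau\ge0$ until it is due:

$$m_t=\mu_t\otimes\delta_0+1_{0<\tau<T-t}\,f(t+\tau,x)\,dx\,d\tau.$$

Use the velocity $(a,0)$ and growth rate $b$ on $\{\tau=0\}$. Use the velocity $(0,-1)$ and growth rate $0$ on $\{\tau>0\}$. The mass arriving at $\tau=0$ is exactly the source in (21). So $m_t$ solves the continuity equation with these coefficients and no other source, and $m_0=f\kappa$.

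Apply the superposition principle stated in the Appendix. Each of its curves has $\tau(t)=(s-t)^+$ for some $s$, rests in $D$ until time $s$, and then solves $\dot\gamma=a(t,\gamma)$. We get a measure $\Pi$ on pairs $(s,\gamma)$ under which $(s,\gamma(s))$ has law $f\kappa$, and

$$\mu_t=\int_{s\le t}\exp\Big(\int_s^tb(r,\gamma(r))\,dr\Big)\,\delta_{\gamma(t)}\,d\Pi.\tag{23}$$

The exponential is bounded below. Hence $\Pi$-a.e. curve avoids the exceptional $\mu$-null set of Lemma 3 at a.e. time, and ends outside the exceptional $\mu_T$-null set.

Along such a curve, solve $-\dot q=bq+l$ with $q(T)=l_T(\gamma(T))$. Then $(\gamma,q)$ is an adjoint arc. By (23) and variation of constants, the right side of (22) equals

$$\int q(s)\,d\Pi=\int pf\,d\kappa,$$

where $p(s,x)$ is the conditional mean of $q(s)$ given the starting point. This $p$ satisfies (13) $\kappa$-a.e. on $\{f>0\}$. The choice $f^1=1$, $f^2=0$ therefore produces an adjoint state $p^0$.

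Now let $f$ be arbitrary, and let $\varepsilon_n$ be a sequence along which the quotient in the theorem converges. Apply the above to the ordered pairs $(f^+,0)$ and $(f^+,f)$, whose differences are $f^+$ and $f^-$. Subtracting, the limit is

$$\int p^1f^+\,d\kappa-\int p^2f^-\,d\kappa.$$

Take $p=p^1$ on $\{f>0\}$, $p=p^2$ on $\{f<0\}$, and $p=p^0$ elsewhere. This proves (14). The quotients are bounded, so the last assertion follows. □

**Proof of Theorem 2** The set $\mathcal P$ of adjoint states is nonempty, convex, bounded and closed under a.e. convergence. Hence it is weakly compact in $L_2(\kappa)$. Put

$$K=([\Xi_0(u^*),\infty)\times C)-\Xi(u^*),\qquad R(p,u)=\int_Q\{p(g_u-g^*)+\psi_u-\psi^*\}\,dP,$$

with the integrands evaluated at $y^*$. The set $K$ is convex and contains $0$.

It suffices to find a unit vector $\lambda$ and a $p\in\mathcal P$ such that

$$\lambda\cdot(R(p,u)-k)\le0\quad\text{for all }u\in\mathcal U,\ k\in K.$$

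Indeed, $u=u^*$ gives (16), and $k=0$ together with (8) gives (15).

Suppose there is no such pair, and fix a unit vector $\lambda$. By compactness, there are finitely many pairs $(u,k)$ such that each $p\in\mathcal P$ violates the inequality for one of them. Since $R$ is affine in $p$, finite-dimensional separation gives one convex combination of the left sides that is positive on all of $\mathcal P$. It remains positive for nearby $\lambda$.

A partition of unity on the sphere now yields controls $u_1,\dots,u_r$, a number $\alpha>0$, and continuous maps

$$\theta(\lambda)\in S:=\{\theta\in\mathbb R_+^r:\textstyle\sum\theta_i\le1\},\qquad k(\lambda)\in K,$$

such that, with $R(p,\theta)=\sum\theta_iR(p,u_i)$,

$$\lambda\cdot\{R(p,\theta(\lambda))-k(\lambda)\}\ge4\alpha\qquad\text{for }|\lambda|=1,\ p\in\mathcal P.\tag{24}$$

For $\theta\in S$, replace $g$ by $g^*+\sum\theta_i(g_{u_i}-g^*)$, and replace $\psi$ likewise. Denote the resulting state and criterion by $y_\theta$ and $\Xi^\theta$. Both are Lipschitz in $\theta$, the state as an element of $C(J,L_1(D))$.

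The added source, evaluated at $y_\theta$, differs by $O(|\theta|^2)$ in $L_1$ from

$$f_\theta=\sum\theta_i(g_{u_i}-g^*)(P,y^*).$$

Set $f_\theta(0,\cdot)=0$. Then

$$\Xi^\theta=\Psi(f_\theta)+\sum\theta_i\int_Q(\psi_{u_i}-\psi^*)(P,y^*)\,dP+O(|\theta|^2).$$

By Theorem 1, every limit point of $\varepsilon^{-1}(\Xi^{\varepsilon\theta}-\Xi^0)$ is $R(p,\theta)$ for some $p\in\mathcal P$. These quotients are equicontinuous in $\theta$. So by (24) we can fix $\varepsilon\in(0,1)$ such that

$$\lambda\cdot\{\Xi^{\varepsilon\theta(\lambda)}-\Xi(u^*)-\varepsilon k(\lambda)\}\ge3\alpha\varepsilon\qquad\text{for all }|\lambda|=1.$$

Let $u^{\theta,N}\in\mathcal U$ be the controls of Lemma A in the Appendix. Take $N$ so large that $|\Xi(u^{\theta,N})-\Xi^\theta|\le\alpha\varepsilon$ on $S$. Extend $\theta(\cdot)$ and $k(\cdot)$ to the unit ball by positive homogeneity. The continuous map

$$\lambda\mapsto\Xi(u^{\varepsilon\theta(\lambda),N})-\Xi(u^*)-\varepsilon k(\lambda)-\varepsilon\alpha(1,0,\dots,0)$$

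has positive inner product with $\lambda$ on the sphere. By Brouwer's theorem it has a zero. Since $\varepsilon k(\lambda)\in K$, the corresponding control satisfies the constraints and improves the criterion by at least $\varepsilon\alpha$. This contradicts optimality. □

**Proof of Theorem 3** Compare the curve in the hypothesis with the curve of any adjoint arc from the same point. Off the shocks, both solve the same Lipschitz differential equation.

Near a regular shock, strictness gives $\operatorname{sgn}(h)\nabla h\cdot\bar F'(y^*)<0$ off the surface. So neither curve can leave the surface, and on it both follow the Lipschitz field $F[y^+,y^-]$. Hence the curves never separate, and $b,l$ are as in (17). If $\phi$ is affine, $V_T$ is single-valued, and (i) follows from Theorem 1.

We turn to (ii). The curves that first meet a shock at time $T$ start in a $\kappa$-null set. Indeed, their time sections are covered by countably many Lipschitz images of $(d-1)$-dimensional sets, under the backward flows on the two sides.

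Fix $f$, and let $y_n=y^{\varepsilon_nf}$. Let $\mu^1,\mu^2$ be the measures of the two ordered pairs in the proof of Theorem 1, and put $\hat\mu=\mu^1+\mu^2$. Then $(y_n-y^*)(t)/\varepsilon_n$ converges to $\mu_t^1-\mu_t^2$, and limits of its absolute value are at most $\hat\mu_t$.

Let $\Lambda$ be the weak limit of $\varepsilon_n^{-1}\{\phi_0(x,y_n(T))-\phi_0(x,y^*(T))\}\,dx$, and put $\hat l=\phi_0[y^+,y^-]$. We claim that

$$\Lambda\ge\hat l\,(\mu_T^1-\mu_T^2).\tag{25}$$

By (23), $\hat\mu_T$ is carried by regular points. On continuity points, equality holds by Lemma 3. It remains to work near a point $P=(T,x)$ of a regular shock, where we may assume $y^+<y^-$.

Put $\beta_n=(y^*-y_n)^+$ on $\{h>0\}$ and $\beta_n=(y_n-y^*)^+$ on $\{h<0\}$. Given $\delta>0$, concavity gives

$$\phi_0(y_n)-\phi_0(y^*)\ge\hat l(x)(y_n-y^*)-\delta|y_n-y^*|-c\beta_n$$

near $P$, wherever $y_n$ lies in a sufficiently small interval $I'\supset I(P)$. Also, $\hat l$ is continuous along the shock. In view of Lemma 1, (25) follows if limits of $\beta_n(T)/\varepsilon_n$ give no mass to $\{h=0\}$. We treat the side $h>0$, the other side being symmetric.

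By strictness, there are $k<y^+$, $c_0>0$ and a neighbourhood of $P$ in which $y^*>k$ and

$$\nabla h\cdot\bar F[y^*,v]\le-c_0\qquad\text{when }h>0,\ k\le v\le y^*.$$

Put $\tilde y_n=\max(y_n,k)$ and

$$\tilde\beta_n=(y^*-\tilde y_n)^+=(y^*-y_n)^+-(k-y_n)^+.$$

Apply (18) and the equation for $y_n-y^*$ to the first term on the right. Apply the lower version of (19), and Lemma 1, to the second. Near $P$ this gives

$$\operatorname{Div}(\bar F[y^*,\tilde y_n]\tilde\beta_n)\le c(|y_n-y^*|+\varepsilon_n)+\pi_n,$$

where $\pi_n$ is a measure of total variation $o(\varepsilon_n)$.

Test this inequality with $\zeta\cdot(1-(T-t)/\tau)^+\cdot\chi(h-c_0(T-t))$. Here $\zeta\ge0$ is a cutoff, and $\chi$ runs through smooth nondecreasing functions that increase to $1_{(0,\infty)}$. The term containing $\chi'$ is nonpositive. Hence

$$\int_{h>0}\zeta\tilde\beta_n(T)\,dx\le\frac1\tau\int_{t>T-\tau,\ h\ge c_0(T-t)}\zeta|y_n-y^*|\,dP+c_\zeta\tau\varepsilon_n+o(\varepsilon_n).$$

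By Lemma 1, $\tilde\beta_n(T)$ may be replaced by $\beta_n(T)$. Divide by $\varepsilon_n$, let $n\to\infty$, and then let $\tau\to0$.

In the representation (23) of $\hat\mu$, almost every curve that ends on the shock has been on it for a positive time. Such curves contribute nothing in the limit. The right side is therefore bounded in the limit by $\int_{h>0}\zeta\,d\hat\mu_T$. This measure does not charge $\{h=0\}$, and (25) is proved.

By (25) and (23), every limit point in Theorem 1 is now at least $\int\hat p_0f\,d\kappa$ in the zeroth component. It equals $\int\hat p_jf\,d\kappa$ in the others.

Repeat the proof of Theorem 2 with $\mathcal P=\{\hat p\}$. Replace the zeroth components of $\Xi^\theta$ and $\Xi(u^{\theta,N})$ by their minima with $\Xi_0(u^*)+R_0(\hat p,\theta)$. The modified $\Xi^\theta$ has directional derivative $R(\hat p,\theta)$. The modification only lowers the criterion, so the same contradiction results. □

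**Proof of Remark 3** Let $v_0$ be the approximate limit at $P$, and let $\delta>0$. The function $Y=y^*(P+r\,\cdot)$ is an entropy solution whose source is bounded uniformly for small $r$. Let $B_j$ be the ball of radius $(1+2^{-j})/2$, and put

$$k_j=v_0+\delta(2-2^{-j}),\qquad m_j=\operatorname{meas}(B_j\cap\{Y>k_j\}).$$

By (6), analyticity and compactness, the functions $\nu\cdot\bar F'$ with $|\nu|=1$ vanish to uniformly bounded order on bounded sets. Build the matrix $A$ of Lemma 1 on $(k_j,k_{j+1})$, with $\chi=1$ on the middle third. Its determinant above $k_{j+1}$ is then at least $c^{-j-1}$.

Now (19) and Serre's inequality give $m_{j+1}\le c^{j+1}m_j^{1+1/d}$, with $c$ independent of $r$. For small $r$, $m_0$ is so small that $m_j\to0$. Hence $\max I(P)\le v_0+2\delta$. The lower bound is symmetric. □

## Appendix

Two published results were used above.

**Serre's inequality** (Serre (2018), (2019).) Let $A$ be a bounded, compactly supported field of symmetric positive semidefinite matrices on $\mathbb R^{1+d}$, whose row-wise divergence is a finite measure. Then

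$$\int(\det A)^{1/d}\le c_d\|\operatorname{Div}A\|^{1+1/d}.$$

**Superposition principle** (Maniglia (2007); for $b=0$ see Ambrosio, Gigli and Savaré (2005), Theorem 8.2.1.) Let $a,b$ be bounded Borel functions on $J\times\mathbb R^N$. Let $m_t$ be a narrowly continuous family of finite nonnegative measures solving $\partial_tm+\operatorname{div}(am)=bm$. Then there is a finite measure $\Pi$ on integral curves of $a$ such that, for all $t$,

$$m_t=\int\exp\Big(\int_0^tb(r,\gamma(r))\,dr\Big)\,\delta_{\gamma(t)}\,d\Pi.$$

It applies to $D\times[0,T]$ after a smooth embedding in a Euclidean space.

**Lemma A** Put $u_0=u^*$ and $\theta_0=1-\sum_{i\ge1}\theta_i$. Divide $J$ into $N$ equal intervals. Let $u^{\theta,N}$ follow $u_0,\dots,u_r$ in turn, on the fractions $\theta_0,\dots,\theta_r$ of each interval. Then $\theta\mapsto\Xi(u^{\theta,N})$ is continuous, and it converges to $\Xi^\theta$ uniformly on $S$.

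*Proof.* Continuity follows from the $L_1$ stability in Section 2. Let $\theta^N\to\theta$, and let $Y_N$ be the state of $u^{\theta^N,N}$. These states are uniformly bounded.

By (2) and Gronwall's inequality, $\|Y_N(t,\cdot+e)-Y_N(t)\|_1$ is at most a constant times

$$\|y_0(\cdot+e)-y_0\|_1+\sum_i\int_Q\sup_{|v|\le M}|g_{u_i}(t,x+e,v)-g_{u_i}(t,x,v)|\,dP.$$

This tends to zero with $e$, so all $Y_N(t)$ lie in one compact subset of $L_1(D)$. The equation makes them equicontinuous in $t$ in the dual of $C^1(D)$, and hence in $L_1(D)$. Thus $(Y_N)$ is relatively compact in $C(J,L_1(D))$.

The indicator of the set of times assigned to $u_i$ converges weak* to $\theta_i$. We can therefore pass to the limit in (1), and by uniqueness $Y_N\to y_\theta$. The criteria converge for the same reason. Since $\Xi^\theta$ is continuous and $S$ is compact, the convergence is uniform. □
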